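# A Short Proof of the Complexity Bound for First-Order Adaptive Sample Size Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive sample size methods minimize a regularized empirical risk by repeatedly doubling the sample, weakening the regularizer, and restarting from the previous solution. Mokhtari and Ribeiro proved that, to keep statistical accuracy, a linearly convergent method only has to reduce its error by a constant factor at each stage. We prove their theorem by adding three inequalities. The idea is to compare both empirical problems with one deterministic point, the minimizer of the regularized expected loss. Neither lemma of the original proof is needed. The resulting constant is slightly smaller, and the samples of consecutive stages do not have to be nested.

## 1. Introduction

Empirical risk minimization (ERM) with $N$ samples approximates the minimization of an expected loss up to an error $V_N$ of order $N^{-\alpha}$, with $\alpha\in[0.5,1]$. This error, called the statistical accuracy, is the natural target for an optimization method. A linearly convergent method started from an arbitrary point pays a factor $\log(N^\alpha)$ to reach it. For condition number $\kappa$, accelerated gradient descent (AGD) [13] uses $\mathcal O(N\sqrt\kappa\log(N^\alpha))$ gradient evaluations, and stochastic variance reduced gradient (SVRG) [9] uses $\mathcal O((N+\kappa)\log(N^\alpha))$.

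Mokhtari and Ribeiro [12] remove the logarithm by solving a sequence of regularized problems on samples of doubling size. Their main result [12, Theorem 2] gives a sufficient number of iterations per stage for any linearly convergent method. The substance of it is a warm start bound: a point that is $V_m$-optimal with $m$ samples is $\mathcal O(V_{2m})$-optimal with $2m$ samples. Their proof splits the error into four differences and relies on two lemmas. The first compares the empirical losses of two nested sets by separating old samples from new ones. The second bounds the second moment of the random empirical minimizer through a further decomposition. That moment enters because the regularizer changes between stages.

In this paper we change the regularizer at a deterministic point instead, namely the minimizer of the regularized *expected* loss. At this point the empirical loss is unbiased. Its norm is also at most that of the unregularized minimizer, directly from its definition. Both lemmas become unnecessary, and the warm start bound is the sum of three one-line inequalities. The complete proof of the theorem is in Sections 6.1 and 6.2 and uses no outside result.

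**Related work.** The proof in [12] is adapted from the analysis of Ada Newton [11], and the same warm start constant is used for the DANCE method [7, Corollary 1]. We know of no other proof of the theorem. Warm start bounds for a fixed or absent regularizer appear in [4, Theorem 3], [8, Proposition 1], [2, Theorem 1] and [6]. The short argument of Daneshmand, Lucchi and Hofmann [4] is the closest to ours in length. However, these bounds do not cover a regularizer that changes with the sample size. DynaNewton [5] does change the regularizer, but it bounds a gradient norm at the exact previous minimizer, in terms of the norm of that random point.

The ingredients of our proof are classical. Passing through the expected loss is the usual way to bound excess risk [3], and the minimizer of the regularized expected loss is the reference point in [14]. Evaluating an empirical objective at a deterministic point is the standard way to bound its expected minimum [10]. Allen-Zhu and Hazan [1] use the fact that regularization shrinks the minimizer to analyze a decreasing regularizer on a fixed objective. Our contribution is the observation that these facts give the theorem of [12] directly and with no loss in its constant.

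## 2. Problem Formulation

We work in the setting of [12]. Let $f(w,z)$ be a loss with $w\in\mathbb R^p$, let $L(w)=\mathbb E[f(w,Z)]$, and let $w^*$ be a minimizer of $L$. The training set $\mathcal T$ consists of $N$ independent copies of $Z$. We write $\mathcal S_k$ for a subset of $k$ samples chosen without looking at their values, such as the first $k$. Its empirical loss $L_k(w)=\frac1k\sum_{z\in\mathcal S_k}f(w,z)$ satisfies

$$
\mathbb E[L_k(w)]=L(w)\qquad\text{for every deterministic } w. \tag{1}
$$

The statistical accuracy is a number $V_k>0$ that is assumed to satisfy

$$
\mathbb E\Big[\sup_{w\in\mathbb R^p}|L(w)-L_k(w)|\Big]\le V_k. \tag{2}
$$

Thus, in expectation, exchanging $L_k$ and $L$ is free at a deterministic point and costs at most $V_k$ at a random one.

For a constant $c>0$, define the regularized empirical risk and its minimizer by

$$
R_k(w)=L_k(w)+\frac{cV_k}{2}\|w\|^2,\qquad w_k^*=\operatorname*{argmin}_w R_k(w). \tag{3}
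$$

A random point $w_k$ is *$\delta$-optimal for $R_k$* if $\mathbb E[R_k(w_k)-R_k(w_k^*)]\le\delta$. The goal is a $V_N$-optimal point for $R_N$. The minimum $R_k(w_k^*)$ is integrable, since it lies between $L(w^*)-\sup|L-L_k|$ and $R_k(w^*)$.

## 3. Adaptive Sample Size Methods

The scheme of [12] takes as input a sample size $m_0$ and a $V_{m_0}$-optimal point for $R_{m_0}$. Each stage turns a solution $w_m$ for $m$ samples into a solution $w_n$ for $n=\min\{2m,N\}$ samples. It runs $s_n$ iterations of a chosen method on $R_n$, starting from $\tilde w_0=w_m$, and returns $w_n=\tilde w_{s_n}$.

To choose $s_n$ we need to know how far $w_m$ is from optimal for $R_n$. The following proposition provides this.

**Proposition 1.** *Suppose that $V_n\le V_m$ and that $w_m$ is $\delta_m$-optimal for $R_m$. Then*

$$
\mathbb E[R_n(w_m)-R_n(w_n^*)]\le\delta_m+V_m+2V_n+\frac{c(V_m-V_n)}{2}\|w^*\|^2. \tag{4}
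$$

*Proof.* Deferred to Section 6.1.

No relation between $\mathcal S_m$ and $\mathcal S_n$ is assumed. Proposition 1 takes the place of [12, Proposition 1], and it is the stronger of the two when the sample is doubled. The bound of [12] is better when $n-m$ is much smaller than $n$. The main theorem does not need that case, but we recover it in Section 6.5 for completeness.

## 4. Complexity Analysis

We keep the regularity condition of [12].

**Assumption 1.** *For every $z$, the function $f(\cdot,z)$ is convex and has an $M$-Lipschitz gradient.*

Under this assumption $R_n$ is $cV_n$-strongly convex and $(M+cV_n)$-smooth, and we set $\kappa_n=1+M/(cV_n)$. A method *converges linearly* on $R_n$, with factor $0\le\rho_n<1$ and prefactor $C\ge1$, if for all $s\ge1$

$$
\mathbb E\big[R_n(\tilde w_s)-R_n(w_n^*)\,\big|\,\mathcal T,\mathcal S_n,\tilde w_0\big]\le C\rho_n^{\,s}\,\big(R_n(\tilde w_0)-R_n(w_n^*)\big). \tag{5}
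$$

This covers deterministic and stochastic methods. Theorem 2 of [12] concerns $C=1$. We allow a prefactor so that AGD is covered by the same statement.

**Theorem 2.** *Let Assumption 1 hold, let $\alpha\in[0.5,1]$, and suppose that $V_n\le V_m\le2^\alpha V_n$, as is the case when $V_k=\gamma/k^\alpha$ and $m\le n\le2m$. Define*

$$
K=2^{\alpha+1}+2+(2^\alpha-1)\frac c2\|w^*\|^2 .
$$

*If $w_m$ is $V_m$-optimal for $R_m$ and the method satisfies (5), then $w_n$ is $V_n$-optimal for $R_n$ for every positive integer*

$$
s_n\ge-\frac{\log(CK)}{\log\rho_n}. \tag{6}
$$

*In particular, when $C=1$ the conclusion holds under the condition of [12, Theorem 2],*

$$
s_n\ge-\frac{\log K_0}{\log\rho_n},\qquad K_0=3\cdot2^\alpha+(2^\alpha-1)\Big(2+\frac c2\|w^*\|^2\Big). \tag{7}
$$

*Proof.* Deferred to Section 6.2.

The statement in [12] writes $V_m=\mathcal O(1/m^\alpha)$, and its proof takes this to mean $V_m=2^\alpha V_{2m}$. Our hypothesis includes that case. Some bound on the ratio is necessary, as the following example shows. Take $f(w,z)=w^2/2$, $c=1$ and $V_k=2^{-k}$. A point with $R_m(w_m)=V_m$ has $R_{2m}(w_m)\ge2^{m-1}V_{2m}$, so no fixed reduction factor suffices.

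We next derive the bounds for the two methods treated in [12]. For total costs we assume, as is done there, that $N=2^qm_0$ for an integer $q\ge1$.

### 4.1 Adaptive Sample Size Accelerated Gradient (Ada AGD)

Ada AGD starts a stage with $\tilde y_0=\tilde w_0=w_m$ and iterates

$$
\tilde w_{k+1}=\tilde y_k-\frac{\nabla R_n(\tilde y_k)}{M+cV_n},\qquad
\tilde y_{k+1}=\tilde w_{k+1}+\frac{\sqrt{\kappa_n}-1}{\sqrt{\kappa_n}+1}\,(\tilde w_{k+1}-\tilde w_k).
$$

**Theorem 3.** *Let Assumption 1 hold, let $V_k=\gamma/k^\alpha$ and $n=2m$, and let $w_m$ be $V_m$-optimal for $R_m$. Then $s_n\ge\sqrt{\kappa_n}\log(2K)$ iterations of AGD give a $V_n$-optimal point for $R_n$. Starting from $w_{m_0}$, the number of gradient evaluations needed to obtain a $V_N$-optimal point for $R_N$ is at most*

$$
(N-m_0)\left(3+2\sqrt{\frac{N^\alpha M}{c\gamma}}\right)\log(2K). \tag{8}
$$

*Proof.* Deferred to Section 6.3.

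The cost is $\mathcal O(N^{1+\alpha/2})$, and (8) does not exceed the bound in [12, Theorem 3].

### 4.2 Adaptive Sample Size SVRG (Ada SVRG)

Write $g_z(w)=f(w,z)+\frac{cV_n}{2}\|w\|^2$. An outer iteration of Ada SVRG computes $\nabla R_n(\tilde w_k)$, sets $\hat w_0=\tilde w_k$, and performs the $n$ inner steps

$$
\hat w_{t+1}=\hat w_t-\frac{0.1}{M+cV_n}\Big(\nabla g_{z_t}(\hat w_t)-\nabla g_{z_t}(\tilde w_k)+\nabla R_n(\tilde w_k)\Big),
$$

where the $z_t$ are drawn independently and uniformly from $\mathcal S_n$. It then draws $\tilde w_{k+1}$ uniformly from $\hat w_0,\dots,\hat w_{n-1}$. Following [12], we count $2n$ gradient evaluations per outer iteration.

**Theorem 4.** *Under the hypotheses of Theorem 3, suppose also that $n\ge50\kappa_n$. Then $s_n\ge\log_2K$ outer iterations give a $V_n$-optimal point for $R_n$. If $n\ge50\kappa_n$ at every stage, a $V_N$-optimal point for $R_N$ is obtained from $w_{m_0}$ with at most $4N\lceil\log_2K\rceil$ gradient evaluations.*

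*Proof.* Deferred to Section 6.4.

Apart from the rounding and the smaller constant, this differs from [12, Theorem 4] in two respects. First, the condition $n\ge50\kappa_n$ appears there only inside the proof. Second, [12] describes the method with the last inner iterate, whereas the rate from [9] that it invokes is proved for a random inner iterate. We make no claim about the last iterate.

## 5. Discussions

We have shown that the iteration bound for adaptive sample size methods follows from a comparison with one deterministic point $u$, the minimizer of $L(w)+\frac{cV_n}{2}\|w\|^2$. The proof uses three properties of this point:

**(i)** It does not depend on the data, so $\mathbb E[R_m(u)]$ is known exactly.

**(ii)** It satisfies $\|u\|\le\|w^*\|$, so the norm of a random point is never estimated.

**(iii)** It minimizes the expectation of $R_n$, so it can be compared with $w_n^*$ without reference to $\mathcal S_m$.

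The more obvious choice $w^*$ lacks (iii). Using it puts $V_m$ in place of $V_m-V_n$ in the last term of (4), which is too weak to give (7) when $\|w^*\|$ is large. Because each sample is compared only with the distribution, Theorem 2 also applies to schemes that discard or redraw samples between stages. It covers a final stage with $N<2m$ as well.

## 6. Appendix

### 6.1 Proof of Proposition 1

Let $u$ minimize the deterministic function $\bar R_n(w)=L(w)+\frac{cV_n}{2}\|w\|^2$. Since $\bar R_n(u)\le\bar R_n(w^*)$ and $L(u)\ge L(w^*)$, we have $\|u\|\le\|w^*\|$. Now

$$
\mathbb E[R_n(w_m)]\le\mathbb E[R_m(w_m)]+V_m+V_n, \tag{9}
$$

$$
\mathbb E[R_m(w_m)]\le\delta_m+\mathbb E[R_m(u)]=\delta_m+\bar R_n(u)+\frac{c(V_m-V_n)}{2}\|u\|^2, \tag{10}
$$

$$
\bar R_n(u)\le\mathbb E[\bar R_n(w_n^*)]\le\mathbb E[R_n(w_n^*)]+V_n. \tag{11}
$$

For (9), note that $V_n\le V_m$ gives $R_n-R_m\le(L_n-L)+(L-L_m)$, and apply (2). For (10), use the $\delta_m$-optimality of $w_m$ with $R_m(w_m^*)\le R_m(u)$, and then (1). For (11), use the minimality of $u$, and then (2). Adding the three lines and using $\|u\|\le\|w^*\|$ gives (4). ∎

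### 6.2 Proof of Theorem 2

With $\delta_m=V_m\le2^\alpha V_n$, the right side of (4) is at most $KV_n$. Taking expectations in (5) yields

$$
\mathbb E[R_n(w_n)-R_n(w_n^*)]\le C\rho_n^{\,s_n}KV_n,
$$

which is at most $V_n$ by (6). Finally, $K_0-K=3\cdot2^\alpha-4\ge3\sqrt2-4>0$, so (7) implies (6) when $C=1$. ∎

### 6.3 Proof of Theorem 3

We use the following rate [13, Section 2.2.1]. Let $F$ be $\mu$-strongly convex and $\ell$-smooth, with minimizer $x^*$ and $\kappa=\ell/\mu$. Then AGD with step size $1/\ell$ and momentum $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ satisfies

$$
F(x_s)-F(x^*)\le\big(1-\kappa^{-1/2}\big)^s\Big(F(x_0)-F(x^*)+\frac\mu2\|x_0-x^*\|^2\Big).
$$

By strong convexity, the last factor is at most $2(F(x_0)-F(x^*))$. Hence (5) holds with $C=2$ and $\rho_n=e^{-1/\sqrt{\kappa_n}}$, and Theorem 2 gives the first claim.

Put $b=\sqrt{N^\alpha M/(c\gamma)}$. Since $\sqrt{\kappa_n}\le1+b$ and $\log(2K)\ge2$, each stage takes at most

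$$
\lceil\sqrt{\kappa_n}\log(2K)\rceil\le(3/2+b)\log(2K)
$$

iterations. An iteration costs $n$ evaluations, and the stage sizes $2m_0,4m_0,\dots,N$ sum to $2(N-m_0)$. This proves (8). ∎

For comparison, the bound in [12] is $N\big(1+q+\frac{2^{\alpha/2}}{2^{\alpha/2}-1}\,b\big)\log(2K_0)$. It is at least (8), because $3(1-2^{-q})\le1+q$, the coefficient of $b$ exceeds $2$, and $K<K_0$.

### 6.4 Proof of Theorem 4

We use [9, Theorem 1]. Consider a $\mu$-strongly convex average of convex $\ell$-smooth functions. Run SVRG with step size $\eta<1/(2\ell)$, with $r$ inner steps, and with a uniformly chosen inner iterate. Then (5) holds with $C=1$ and

$$
\rho=\frac{1}{\mu\eta(1-2\ell\eta)r}+\frac{2\ell\eta}{1-2\ell\eta},
$$

provided that $\rho<1$. Our parameters give $\rho=12.5\,\kappa_n/n+1/4\le1/2$, so Theorem 2 gives the first claim. A stage costs $2n\lceil\log_2K\rceil$ evaluations, and the stage sizes sum to less than $2N$. ∎

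### 6.5 Nested samples with small increments

Nothing above depends on this section. It recovers [12, Proposition 1] for all $m<n$, again without bounding the norm of a random point.

**Proposition 5.** *In the setting of Proposition 1, let $\mathcal S_m\subset\mathcal S_n$ with $m<n$. Put $\theta=V_n/V_m\le1$ and $\Delta=\frac{n-m}{n}(V_{n-m}+V_m)$. Then*

$$
\mathbb E[R_n(w_m)-R_n(w_n^*)]\le\delta_m+(1+\theta)\Delta+(V_m-V_n)\Big(\theta+\frac c2\|w^*\|^2\Big).
$$

The bound of [12] follows on replacing both $1+\theta$ and the last $\theta$ by $2$.

*Proof.* We begin with the splitting used in [11, 12]. If $L'$ is the empirical loss of $\mathcal S_n\setminus\mathcal S_m$, then $L_n-L_m=\frac{n-m}{n}(L'-L_m)$, so (2) gives $\mathbb E\sup|L_n-L_m|\le\Delta$. Since $R_n-R_m\le L_n-L_m$, it follows that

$$
\mathbb E[R_n(w_m)]\le\mathbb E[R_m(w_m^*)]+\delta_m+\Delta. \tag{12}
$$

The functions $\theta R_m$ and $R_n$ have the same regularizer. Therefore

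$$
\begin{aligned}
R_m(w_m^*)&\le\theta R_m(w_n^*)+(1-\theta)R_m(w^*)\\
&=R_n(w_n^*)+\theta(L_m-L_n)(w_n^*)+(1-\theta)\big[R_m(w^*)-L_n(w_n^*)\big].
\end{aligned}
$$

By (1), (2) and $L(w^*)\le L(w_n^*)$, the bracket has expectation at most $\frac{cV_m}{2}\|w^*\|^2+V_n$. Take expectations and substitute into (12). ∎

## References

[1] Z. Allen-Zhu and E. Hazan. Optimal black-box reductions between optimization objectives. *NIPS*, 2016. arXiv:1603.05642.

[2] H. AlQuabeh, F. AlBreiki, and D. Azizov. Computational complexity of sub-linear convergent algorithms. arXiv:2209.14558, 2022.

[3] L. Bottou and O. Bousquet. The tradeoffs of large scale learning. *NIPS*, 2007.

[4] H. Daneshmand, A. Lucchi, and T. Hofmann. Starting small – learning with adaptive sample sizes. *ICML*, 2016. arXiv:1603.02839.

[5] H. Daneshmand, A. Lucchi, and T. Hofmann. DynaNewton – accelerating Newton's method for machine learning. arXiv:1605.06561, 2016.

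[6] M. Dereziński, D. Mahajan, S. S. Keerthi, S. V. N. Vishwanathan, and M. Weimer. Batch-expansion training: an efficient optimization framework. *AISTATS*, 2018. arXiv:1704.06731.

[7] M. Jahani, X. He, C. Ma, A. Mokhtari, D. Mudigere, A. Ribeiro, and M. Takáč. Efficient distributed Hessian free algorithm for large-scale empirical risk minimization via accumulating sample strategy. *AISTATS*, 2020. arXiv:1810.11507.

[8] Q. Jin and A. Mokhtari. Exploiting local convergence of quasi-Newton methods globally: adaptive sample size approach. *NeurIPS*, 2021. arXiv:2106.05445.

[9] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. *NIPS*, 2013.

[10] W.-K. Mak, D. P. Morton, and R. K. Wood. Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters*, 24:47–56, 1999.

[11] A. Mokhtari, H. Daneshmand, A. Lucchi, T. Hofmann, and A. Ribeiro. Adaptive Newton method for empirical risk minimization to statistical accuracy. *NIPS*, 2016.

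[12] A. Mokhtari and A. Ribeiro. First-order adaptive sample size methods to reduce complexity of empirical risk minimization. *NIPS*, 2017. Numbering follows arXiv:1709.00599.

[13] Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer, 2004.

[14] K. Sridharan, S. Shalev-Shwartz, and N. Srebro. Fast rates for regularized objectives. *NIPS*, 2008.
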